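# When does a shuffled Markov sample behave like an independent one? With an application to censored regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $O_1,\dots,O_n$ be observations of a function of a stationary Markov process of finite order $p$. We assume that two adjacent blocks of $p$ states have a square integrable density with respect to the product of their marginals, and that their maximal correlation is less than one. We prove that the unordered sample is then mutually contiguous with an i.i.d. sample having the same marginal. For a fully observed chain of order one, these two conditions are also necessary. Under them, every rate of convergence in probability known for a permutation invariant procedure with i.i.d. data remains valid, and limit laws change only through a Gaussian likelihood ratio. If the density has a moment of order larger than two, we obtain a comparison inequality for every sample size. As an application we consider regression with censored responses from such a process. Local estimators have the same distribution as under independence, up to a vanishing error in total variation. Under Lipschitz and positivity conditions, we also give a rule for selecting their tuning parameters that satisfies an oracle inequality with leading constant one.

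KEY WORDS: Bandwidth selection, censoring, contiguity, Markov chains, mixing sequences, nonparametric regression, symmetric statistics.

## 1 Introduction

A basic task in survival analysis is to describe how a duration $Y$ depends on a covariate $X$, for instance through
$$m(x)=\mathbb E(\phi(Y)\mid X=x)$$
for a known $\phi$, when only $Z=\min(Y,C)$ and $\delta=I(Y\le C)$ are recorded. El Ghouch and Van Keilegom (2006) study this problem for $\alpha$-mixing data. They estimate the conditional distribution $G_x$ of the censoring time $C$ by the method of Beran (1981), build pseudo-responses from it, and smooth these by local linear regression. Dependence costs them a separate uniform convergence theory and strong conditions on the bandwidths, yet it appears neither in their rates nor in their limiting variance. They leave open how the bandwidths should be selected.

The same pattern runs through the literature on dependent data. See Rosenblatt (1970), Robinson (1983) and Masry and Fan (1997) for limit laws, Hansen (2008) for uniform rates, and Härdle and Vieu (1992) for cross-validation. Hart (1996) calls it whitening by windowing. It is usually established again for each estimator. More general tools include the coupling of kernel density estimators by Neumann (1998), and the bounds for empirical processes of Yu (1994) and Deb and Mukherjee (2024). These still concern statistics of a prescribed form.

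In this paper we ask whether the phenomenon is a property of the sample itself. Most estimators designed for i.i.d. data ignore the order of the observations. It is therefore enough to compare the *unordered* dependent sample with an i.i.d. one. For first order Markov chains we find a necessary and sufficient condition for the two to be contiguous. The condition involves no smoothness, no dimension and no smallness of the dependence. Its analogue for blocks is sufficient for functions of Markov processes of any finite order, including Gaussian ARMA processes with positive spectral density. A mixing rate alone cannot replace it, see Remark 2.3.

The closest earlier result known to us is due to de Bernardini et al. (2018). They consider chains on a compact space whose transition density is Hölder continuous and uniformly close to the invariant density, and bound the total variation distance between the two unordered samples uniformly in $n$. Related comparisons are known for independent pairs whose pairing is lost (Bai and Hsing, 2005; Jiao et al., 2025), and for shuffled independent observations with different laws (Han and Niles-Weed, 2024). The last three papers use the second moment of the likelihood ratio. For a Markov chain that moment can grow exponentially, even with two states. We instead bound the *first* absolute moment for *complex* transition kernels, and then use analyticity.

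The general results are stated in Section 2 and proved in the Appendix. Sections 3 and 4 apply them to censored regression.

## 2 Shuffling of the data

All state spaces are standard Borel. Let $(O_t)$ be strictly stationary with marginal law $P$. We write $\mathbb P,\mathbb E$ for this process, and $\mathbb P_0,\mathbb E_0$ for i.i.d. sampling from $P$. A statistic or an event is *symmetric* if it is measurable and invariant under permutations of $O_1,\dots,O_n$. It may involve $P$, as an estimation error does.

**Assumption (M).**

(M1) $O_t=\Gamma(W_t)$, where $\Gamma$ is measurable and $(W_t)$ is a stationary Markov process of order $p<\infty$.

(M2) Let $B_i=(W_{(i-1)p+1},\dots,W_{ip})$ and let $\mu$ be the law of $B_1$. The pair $(B_1,B_2)$ has a density $k\in L^2(\mu\otimes\mu)$ with respect to $\mu\otimes\mu$.

(M3) $\rho:=\sup_{u,v\in L^2(\mu)}\mathrm{Corr}(u(B_1),v(B_2))<1$.

**Theorem 2.1** *Assume (M).*

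*(i) For any symmetric events $A_n$, $\mathbb P(A_n)\to0$ if and only if $\mathbb P_0(A_n)\to0$.*

*(ii) Suppose in addition that $k\in L^a(\mu\otimes\mu)$ for some $a>2$. There are $c_1,c_2>0$, depending only on $p$, $a$, $\|k\|_a$ and $\rho$, such that for every $n$ and every symmetric event $A$,*
$$\mathbb P(A)\le c_1\,\mathbb P_0(A)^{c_2}.$$

By (i), a symmetric statistic is $O_p(a_n)$, or $o_p(a_n)$, under $\mathbb P$ if and only if it is so under $\mathbb P_0$. By (ii), every exponential inequality for a symmetric statistic of i.i.d. data carries over with different constants. For observed chains, the assumption in (i) cannot be weakened.

**Theorem 2.2** *Let $(O_t)$ be a stationary Markov chain of order one. Suppose that $\mathbb P_0(A_n)\to0$ implies $\mathbb P(A_n)\to0$ for all symmetric events $A_n$. Then (M2) and (M3) hold with $W_t=O_t$ and $p=1$.*

We turn to limit laws. Let $g_1,g_2,\dots$ be bounded functions forming an orthonormal basis of the centered functions in $L^2(P)$, and put
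$$\xi_n=\Big(n^{-1/2}\sum_{t=1}^n g_i(O_t)\Big)_{i\ge1}.$$
Let $\gamma$ be the law of a sequence of independent standard normal variables. Let $\gamma^*$ be the centered Gaussian law with covariances $\sum_{t\in\mathbb Z}\mathrm{Cov}(g_i(O_0),g_j(O_t))$. Sequence spaces carry the product topology.

**Theorem 2.3** *Assume (M).*

*(i) The laws $\gamma$ and $\gamma^*$ are equivalent. Let $T_n$ be symmetric statistics with values in a Polish space, such that $(T_n,\xi_n)\xrightarrow{d}(T,\xi)$ under $\mathbb P_0$. Then, for all bounded continuous $f$,*
$$\mathbb E f(T_n,\xi_n)\to E\Big[f(T,\xi)\,\frac{d\gamma^*}{d\gamma}(\xi)\Big].$$

*(ii) If $P(V_n)\to0$, then $\sup_A|\mathbb P(A)-\mathbb P_0(A)|\to0$, where $A$ ranges over the events determined by the unordered collection of the observations that fall in $V_n$.*

Dependence thus changes the law of $\xi$ and leaves the conditional law of $T$ given $\xi$ as it was. If $T$ is independent of $\xi$, its law does not change at all.

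One half of Theorem 2.1(i) also holds for some processes with infinite memory.

**Theorem 2.4** *Let $O_t=\Gamma(W_t)$, where $(W_t)$ is stationary with summable $\alpha$-mixing coefficients. Suppose that, given the past, $W_0$ has a density $\varphi(w_0\mid w_{-1},w_{-2},\dots)$ with respect to its marginal law. Suppose that $\log\varphi$ is bounded, and changes by at most $v_l$ when $w_{-l-1},w_{-l-2},\dots$ are changed, where $\sum_{l\ge0}(l+1)v_l<\infty$. Then $\mathbb P_0(A_n)\to0$ implies $\mathbb P(A_n)\to0$ for symmetric events $A_n$.*

**Remark 2.1 (examples)**
If (M2) holds and $k>0$ a.e., then (M3) holds. Indeed the supremum is attained by compactness, and $u(B_1)=v(B_2)$ a.s. forces $u$ to be constant.

For a stationary Gaussian vector autoregression with nonsingular innovations, $\rho<1$ is the largest canonical correlation of $B_1$ and $B_2$. Moreover $k\in L^a$ whenever $(a-1)\rho<1$, so both parts of Theorem 2.1 apply.

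A Gaussian ARMA process with positive spectral density is the sum of a white noise and a finite moving average of an independent autoregression. To see this, subtract a small constant from the spectral density and factorize. The process is therefore a coordinate of a vector autoregression as above. This covers the three simulation models of El Ghouch and Van Keilegom (2006).

**Remark 2.2 (randomization)**
Attaching an independent uniform variable to each $W_t$ and $O_t$ preserves the assumptions. Procedures based on random sample splitting are therefore covered.

**Remark 2.3 (scope)**
Let $U_t$ be i.i.d. uniform on $\mathbb R/\mathbb Z$ and $O_t=(U_t,U_{t-1}+U_{t-2})$. This process is 2-dependent and pairwise independent. For $n\ge3$, the second coordinate of some observation is the sum of the first coordinates of two others, an event of $\mathbb P_0$-probability zero. So mixing and bounded bivariate densities do not imply contiguity. For the same reason, our theorems do not cover lagged designs $O_t=(Y_{t-1},Y_t)$ with continuous $Y_t$.

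## 3 Estimation of $G_x(t)$ and $m(x)$

Let $O_t=(X_t,Z_t,\delta_t)$ with $X_t$ real, and let $K_0,K_1$ be kernels supported on $[-1,1]$. With $w_i(x)=K_0((x-X_i)/h_0)$, Beran's estimator is given by
$$1-\hat G_x(t)=\prod_{i:\,Z_i\le t,\ \delta_i=0}\Big(1-\frac{w_i(x)}{\sum_jI(Z_j\ge Z_i)w_j(x)}\Big).$$
Let $\hat Y_i^*$ be any pseudo-response computed from $O_i$ and from $\hat G_x$ or $\hat G_{X_i}$, for example $\delta_i\phi(Z_i)/(1-\hat G_{X_i}(Z_i))$. Let $\hat m(x)$ be the local linear smoother of the $\hat Y_i^*$, with kernel $K_1$ and bandwidth $h_1$. Undefined ratios are set to zero.

**Theorem 3.1** *Assume (M).*

*(i) Let $e_n$ be any measurable loss of $(\hat G,\hat m)$, such as $\sup_{x\in J,\,t\le\tau}|\hat G_x(t)-G_x(t)|$ or $\sup_{x\in J}|\hat m(x)-m(x)|$ for an interval $J$. The bandwidths may be arbitrary symmetric functions of the data. Then $e_n=O_p(a_n)$ under $\mathbb P$ if and only if this holds under $\mathbb P_0$.*

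*(ii) Let $x$ be a point that is not an atom of $X$, and let $h_0,h_1\to0$ be deterministic. The total variation distance between the laws of $(\hat G_x(\cdot),\hat m(x))$ under $\mathbb P$ and under $\mathbb P_0$ tends to zero.*

**Proof.** The relation $e_n=O_p(a_n)$ means that the events $\{e_n>M_na_n\}$ have vanishing probability for every $M_n\to\infty$. These events are symmetric, so (i) follows from Theorem 2.1(i). The estimators in (ii) are symmetric functions of the observations with $|X_i-x|\le h_0+h_1$, so Theorem 2.3(ii) applies. □

**Remark 3.1**
Under (M), results for independent data, such as the rates of Dabrowska (1989), can thus be used in probability under their original bandwidth conditions. The conditions of El Ghouch and Van Keilegom (2006), who treat a different class of processes, require $nh_0^3\to\infty$ at any mixing rate. Their limit law also requires $h_1/h_0\to0$.

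## 4 Selection of the parameters

El Ghouch and Van Keilegom (2006) try a cross-validation criterion that leaves out a block of observations around each validation point. Its validation responses depend on the bandwidth $h_0$ that is being selected, and they report that it performs poorly without a further correction. We use a validation target that does not depend on the candidate, and we leave out no block.

Let $F_x$ be the conditional distribution of $Y$. Put $H_x(t)=P(Z\le t\mid x)$ and $H_x^0(t)=P(Z\le t,\delta=0\mid x)$, and fix $\tau>0$.

**Assumption (H).**

(H1) $X$ takes values in $[0,1]$ and has a density bounded away from zero.

(H2) $Y$ and $C$ are nonnegative and independent given $X$, the functions $F_x$ and $G_x$ are continuous, and $\sup_xH_x(\tau)<1$.

(H3) $H_x(t)$ and $H_x^0(t)$ are Lipschitz in $x$, uniformly in $t\le\tau$.

(H4) $\phi$ has bounded variation and vanishes outside $[0,\tau]$.

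The rule is as follows, where $\|\cdot\|$ is the norm of $L^2[0,1]$.

1. Put each observation in a validation set, independently, with probability $1/\log n$.
2. From the other observations compute candidates $\hat m_1,\dots,\hat m_{R_n}\in L^2[0,1]$ by arbitrary symmetric rules. For instance, let $h_0$, $h_1$ and the transformation run over a grid.
3. Divide $[0,1]$ into $L=\lceil n/\log^3n\rceil$ equal intervals. On each interval $I$ put $V(x)=\int\phi\,d\hat F_I$, where $\hat F_I$ is the Kaplan–Meier estimator based on the validation observations with $X_i\in I$. Put $V=0$ if there are none.
4. Let $\hat\jmath$ be the first minimizer of $\|\hat m_j-V\|$.

**Theorem 4.1** *Assume (H), and either (M) or the conditions of Theorem 2.4. If $\log R_n=O(\log n)$, then*
$$\|\hat m_{\hat\jmath}-m\|=\min_j\|\hat m_j-m\|+O_p\big(n^{-1/2}\log^2n\big).$$

In particular, the ratio of the selected error to the best error tends to one in probability whenever the best error is of larger order than $n^{-1/2}\log^2n$.

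**Proof.** By Remark 2.2 and Theorem 2.1 or 2.4, we may assume that the data are i.i.d. Condition on the training data and on the interval containing each validation point. With probability tending to one, every interval contains at least $c\log^2n$ validation points, for some $c>0$. The values of $V$ on different intervals are conditionally independent and bounded by $\sup|\phi|$.

Within $I$, the pairs $(Z_i,\delta_i)$ are i.i.d., and their functions $H_I,H_I^0$ are mixtures of $H_x,H_x^0$ over $x\in I$. Up to time $\tau$ they have the law of independently censored data with lifetime distribution
$$F_I(t)=1-\exp\Big(-\int_0^t\frac{d(H_I-H_I^0)}{1-H_I}\Big),$$
see Tsiatis (1975). The same formula gives $F_x$ from $H_x,H_x^0$. Integration by parts and (H3) yield $\sup_{t\le\tau}|F_I(t)-F_x(t)|=O(1/L)$, uniformly in $I$ and $x\in I$. With $N$ observations, the bias of $\hat F_I(t)$ is at most $H_I(t)^N$ in absolute value (Gill, 1980). By (H4), the conditional mean $\bar V$ of $V$ therefore satisfies $\|\bar V-m\|=O(1/L)$.

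Let $j^*$ minimize $\|\hat m_j-\bar V\|$, and put $d_j=\hat m_j-\hat m_{j^*}$. The definition of $\hat\jmath$ gives
$$\|\hat m_{\hat\jmath}-\bar V\|^2-\|\hat m_{j^*}-\bar V\|^2\le2\langle V-\bar V,d_{\hat\jmath}\rangle .$$
Since $\sum_I(\int_Id_j)^2\le\|d_j\|^2/L$, Hoeffding's inequality and a union bound show that the right hand side is at most $\|d_{\hat\jmath}\|\,O_p(\sqrt{\log n/L})$. Finally $\|d_{\hat\jmath}\|\le\|\hat m_{\hat\jmath}-\bar V\|+\|\hat m_{j^*}-\bar V\|$, and division by this sum completes the proof. □

**Remark 4.1**
Ordinary leave-one-out cross-validation is symmetric too. Its optimality properties for i.i.d. data, such as those in Härdle and Marron (1985), therefore hold in probability under (M).

## 5 Appendix

Here we prove the theorems of Section 2. Censoring plays no role, and $C$ denotes constants that do not depend on the sample size. All limits may be taken along subsequences.

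A square integrable function of $r$ independent variables is *canonical of order $r$* if it integrates to zero in each variable. Constants are canonical of order zero. By Hoeffding's decomposition, any square integrable function is an orthogonal sum of canonical functions of subsets of its variables. If it integrates to zero in some variable, only subsets containing that variable occur.

If $T$ is symmetric in $N$ i.i.d. variables and $\psi$ is canonical of order $r\le N$, then
$$\Big|\int T\psi\Big|\le\binom Nr^{-1/2}\|T\|_2\|\psi\|_2. \tag{5.1}$$
This is Bessel's inequality, since copies of $\psi$ on different $r$-subsets are orthogonal and have the same integral against $T$.

For a complex kernel $\kappa$, let $\|\kappa\|_{op}\le\|\kappa\|_2$ be the norm of the associated integral operator. Let $\mathcal K$ be the set of complex canonical kernels of order two with $\|\kappa\|_{op}<1$, and put
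$$D(\kappa)=\exp\big(2\|\kappa\|_2^2/(1-\|\kappa\|_{op}^2)\big).$$
Assumptions (M2) and (M3) say that $k-1\in\mathcal K$, with $\|k-1\|_{op}=\rho$. For odd $N$ define
$$q_\kappa(b_1,\dots,b_{N+1})=\prod_{i=1}^N\big(1+\kappa(b_i,b_{i+1})\big).$$
Then $q_{k-1}$ is the density of $(B_1,\dots,B_{N+1})$ with respect to $\mu^{N+1}$. Separating odd from even $i$ and using the Cauchy–Schwarz inequality shows that $\kappa\mapsto q_\kappa$ is a continuous polynomial from $L^2$ to $L^1$.

We need two classical identities. Let $q$ be a square integrable kernel with singular values $s_0\ge s_1\ge\cdots$. For a permutation $\pi$ of $\{1,\dots,\ell\}$ put $A_\pi=\prod_iq(u_i,v_{\pi(i)})$. Then
$$\int A_\pi\overline{A_\sigma}=\prod_{c\in\mathrm{cyc}(\sigma^{-1}\pi)}\sum_is_i^{2|c|}, \tag{5.2}$$
because integration along a cycle of length $r$ gives the trace of $(qq^*)^r$. With $[t^\ell]$ denoting a coefficient, the cycle index formula is
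$$\frac1{\ell!}\sum_\pi\prod_{c\in\mathrm{cyc}(\pi)}a_{|c|}=[t^\ell]\exp\Big(\sum_{r\ge1}a_rt^r/r\Big). \tag{5.3}$$

The main ingredient is the next lemma. The use of anticommuting variables to cancel closed loops is familiar from the study of local times, see Luttinger (1983).

**Lemma 5.1** *Let $N$ be odd, and let $T(b_1,\dots,b_{N+1})$ be bounded and symmetric in its first $N$ arguments. For $\kappa\in\mathcal K$,*
$$\Big|\int Tq_\kappa\,d\mu^{N+1}\Big|\le D(\kappa)\|T\|_\infty .$$

**Proof.** Write $N=2\ell-1$, $u_i=b_{2i-1}$, $v_i=b_{2i}$ and $q=1+\kappa$. The singular values of $q$ are $s_0=1$ and those of $\kappa$.

Permutations act orthogonally on $E=\{y\in\mathbb R^\ell:\sum y_i=0\}$, and
$$\det\nolimits_E(I-z\pi)=(1-z)^{-1}\prod_{c\in\mathrm{cyc}(\pi)}(1-z^{|c|}).$$
Let $R(\pi)$ be the induced orthogonal map on the exterior algebra of $E$, and let $S$ be multiplication by $(-1)^j$ on the $j$th exterior power. Taking $z=-1$ and $z\to1$ gives
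$$\mathrm{tr}\,R(\pi)=\tfrac12\prod_c\big(1-(-1)^{|c|}\big),\qquad \mathrm{tr}\,(SR(\pi))=\ell\,I(\pi\text{ is an }\ell\text{-cycle}). \tag{5.4}$$

Put $A'_\sigma=\prod_{j<\ell}q(v_j,u_{\sigma(j)})$, and
$$\hat A=\frac1{\ell!}\sum_\pi A_\pi R(\pi),\qquad \hat A'=\frac1{\ell!}\sum_\sigma A'_\sigma R(\sigma).$$
The arcs $u_i\to v_{\pi(i)}$ and $v_j\to u_{\sigma(j)}$ form a single cycle exactly when $\sigma\pi$ is an $\ell$-cycle. There are $\ell!(\ell-1)!$ such pairs. For each of them, removing the arc out of $v_\ell$ leaves a path through all the variables that ends at $b_{N+1}$. So $A_\pi A'_\sigma$ is $q_\kappa$ with its first $N$ arguments permuted. By (5.4) and the symmetry of $T$,
$$\int Tq_\kappa=\int T\;\mathrm{tr}(S\hat A'\hat A). \tag{5.5}$$

Let $\|\cdot\|_F$ be the Frobenius norm. By (5.2)–(5.4),
$$\int\|\hat A\|_F^2=\frac1{\ell!}\sum_\pi\mathrm{tr}\,R(\pi)\prod_c\sum_is_i^{2|c|}=\frac12[t^\ell]\prod_{i\ge0}\frac{1+ts_i^2}{1-ts_i^2}\le\prod_{i\ge1}\frac{1+s_i^2}{1-s_i^2}\le D(\kappa).$$
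The first inequality holds because all coefficients are nonnegative, and those of $\frac12(1+t)/(1-t)$ are at most one.

Since $\int q(v,u)\mu(dv)=1$, the matrix $\hat A'$ is the integral over $v_\ell$ of a matrix of the same form as $\hat A$, with $u$ and $v$ interchanged. Jensen's inequality gives $\int\|\hat A'\|_F^2\le D(\kappa)$. Now use $|\mathrm{tr}(S\hat A'\hat A)|\le\|\hat A'\|_F\|\hat A\|_F$ and the Cauchy–Schwarz inequality in (5.5). □

**Lemma 5.2** *In the setting of Lemma 5.1, if $\|\kappa\|_\infty\le1/120$, then $|\int Tq_\kappa|\le2\|T\|_2$.*

**Proof.** Expand $q_\kappa=\sum_{E\subset\{1,\dots,N\}}\kappa_E$, where $\kappa_E=\prod_{i\in E}\kappa(b_i,b_{i+1})$. Suppose that $|E|=d$, and that $E$ has $j$ maximal runs of consecutive integers not containing $N$. Their starting points and lengths determine $E$, so there are at most $\binom Nj\binom dj$ such sets.

Fix $b_{N+1}$. The function $\kappa_E$ involves at most $2d$ other variables, and it integrates to zero in each of the $2j$ end variables of these runs. It is thus a sum of at most $4^d$ canonical functions, each of norm at most $\|\kappa\|_\infty^d$ and of order $r$ with $2j\le r\le\min(2d,N)$. For $j\ge1$,
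$$\binom Nj\binom Nr^{-1/2}\le(eN/j)^j(r/N)^j\le e^r\le e^{2d},$$
and the final bound is trivial for $j=0$. By (5.1) and integration in $b_{N+1}$,
$$\sum_{|E|=d}\Big|\int T\kappa_E\Big|\le(8e^2\|\kappa\|_\infty)^d\|T\|_2\le2^{-d}\|T\|_2 .$$
Summing over $d$ proves the lemma. □

Let $\nu$ be a probability measure. Call a uniformly bounded sequence of symmetric functions $T_N$ *$\nu$-null* if
$$\int T_N\prod_{i=1}^N\big(1+g(x_i)/\sqrt N\big)\,d\nu^N\to0$$
for every bounded real $g$ with $\int g\,d\nu=0$. A sequence that can be uniformly approximated by null sequences is null.

**Lemma 5.3** *Such a sequence $T_N$ is $\nu$-null if and only if $N^{r/2}\int T_N\psi\,d\nu^N\to0$ for all $r\ge0$ and all canonical $\psi$ of order $r$.*

**Proof.** Replace $g$ by $zg$ in the definition. The integral becomes a polynomial in $z$ with coefficients $\binom NrN^{-r/2}\int T_Ng^{\otimes r}$. By (5.1), these are at most $C\|g\|_2^r/\sqrt{r!}$ in absolute value. Sufficiency follows by dominated convergence.

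Conversely, if $T_N$ is null, the polynomials tend to zero for real $z$. By Vitali's theorem so do their coefficients, which proves the claim for $\psi=g^{\otimes r}$. Only the symmetrization of $\psi$ matters, and by polarization these functions span a dense subspace of the symmetric canonical functions. The general case follows from (5.1). □

The next two proofs use the following consequence of Cauchy's estimates.

(∗) If polynomials $F_N$ are uniformly bounded on $|z|\le r_0$ for some $r_0>1$, and each coefficient tends to zero, then $F_N(1)\to0$.

**Lemma 5.4** *Let $T_N$, $N$ odd, be uniformly bounded and as in Lemma 5.1. Suppose that $\int T_N(\cdot,b)\chi(b)\mu(db)$ is $\mu$-null for every bounded $\chi$. Then $\int T_Nq_\kappa\to0$ for every $\kappa\in\mathcal K$.*

**Proof.** By Lemma 5.3, $N^{r/2}\int T_N\Psi\to0$ when $\Psi=\psi(b_1,\dots,b_r)\chi(b_{N+1})$ with $\psi$ canonical. By (5.1) and density, this extends to every square integrable $\Psi(b_1,\dots,b_r,b_{N+1})$ that is canonical in its first $r$ arguments.

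First let $\kappa$ be bounded, and put $F_N(z)=\int T_Nq_{z\kappa}$. The coefficient of $z^d$ is $\sum_{|E|=d}\int T_N\kappa_E$. With the notation of Lemma 5.2, each term depends only on $j$ and the lengths of the runs. There are finitely many such patterns, and each occurs $O(N^j)$ times. Each term is $o(N^{-j})$, since all orders satisfy $r\ge2j$. So the coefficient tends to zero, and Lemma 5.1 and (∗) give $F_N(1)\to0$.

For general $\kappa$, let $\eta=(1-\|\kappa\|_{op})/2$, and take a bounded canonical $\kappa'$ with $\|\kappa'-\kappa\|_2\le\epsilon<\eta$. By Lemma 5.1, the polynomial $z\mapsto\int T_Nq_{\kappa+z(\kappa'-\kappa)}$ is bounded on $|z|\le\eta/\epsilon$, uniformly in $N$ and $\epsilon$. The Schwarz lemma gives $|\int T_N(q_{\kappa'}-q_\kappa)|\le C\epsilon$. Let $N\to\infty$ and then $\epsilon\to0$. □

To pass from blocks to single observations we need one more lemma. Its first part is the second moment calculation for broken samples, see Bai and Hsing (2005) and Jiao et al. (2025).

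**Lemma 5.5** *Let $\nu_0$ be a product law for a pair $(u,v)$, and let $\nu=(1+\kappa)\nu_0$ be a probability measure, with $\kappa$ canonical and $\|\kappa\|_{op}<1$. Let $T_N$ be a function of $N$ pairs that is symmetric in the $u_i$ and, separately, in the $v_i$.*

*(i) If $0\le T_N\le1$, then $\int T_N\,d\nu^N\le\big(D(\kappa)\int T_N\,d\nu_0^N\big)^{1/2}$.*

*(ii) If $T_N$ is $\nu_0$-null, then it is $\nu$-null.*

**Proof.** In an integral against $T_N$, the product $\prod_iq(u_i,v_i)$ can be replaced by $\frac1{N!}\sum_\pi A_\pi$. If $s_1<1$, then (5.2) and (5.3) give
$$\Big\|\frac1{N!}\sum_\pi A_\pi\Big\|_2^2=[t^N]\prod_{i\ge0}(1-ts_i^2)^{-1}\le\max(1,s_0)^{2N}\prod_{i\ge1}(1-s_i^2)^{-1}. \tag{5.6}$$
Taking $q=1+\kappa$ proves (i).

For (ii), let $g$ be bounded with $\int g\,d\nu=0$. Write $g(1+\kappa)=a(u)+b(v)+c(u,v)$, with $a,b,c$ canonical under $\nu_0$. Put
$$\kappa_N=\kappa+(a+b+c)/\sqrt N,\qquad F_N(z)=\int T_N\prod_i\big(1+z\kappa_N(u_i,v_i)\big)\,d\nu_0^N .$$
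We must show that $F_N(1)\to0$. Choose $r_0>1$ and $\rho'<1$ with $r_0\|\kappa\|_{op}<\rho'$. Let $|z|\le r_0$ and let $N$ be large.

The kernel $q=1+z\kappa_N$ is a rank one perturbation of $z\kappa_N$. Hence $s_1\le\rho'$ and $\sum_{i\ge1}s_i^2\le C$. Relative to the decomposition into constants and centered functions, $q$ has diagonal blocks of norms $1$ and at most $\rho'$, and off-diagonal blocks of norm $O(N^{-1/2})$. Hence $s_0\le1+C/N$. By (5.6), the $F_N$ are uniformly bounded.

The coefficient of $z^d$ is $\binom Nd\int T_N\kappa_N^{\otimes d}$. In its expansion, consider a term with $i$ factors equal to $\kappa$ or $c/\sqrt N$. It is $O(N^{(d+i)/2})$ times the integral of $T_N$ against a fixed canonical function of $d+i$ of the variables $u_j,v_j$. By separate symmetry, these variables can be placed in $d+i$ different pairs. The term therefore tends to zero by Lemma 5.3, and (∗) applies. □

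Let $\lambda$ be the law of $W_1$. For any $l\ge2$, the Markov property shows that the density of $(W_1;(W_2,\dots,W_l))$ with respect to the product of its two marginals is a conditional expectation of $k$. Its $L^2$ norm is at most $\|k\|_2$, and the corresponding maximal correlation is at most $\rho$. In particular, the law of $(W_1,\dots,W_l)$ is absolutely continuous with respect to $\lambda^l$. Put
$$\mu_i=\lambda^i\otimes\mathrm{law}(W_{i+1},\dots,W_p),\qquad \mu_0=\mu,\quad\mu_{p-1}=\lambda^p. \tag{5.7}$$
Lemma 5.5 applies with $\nu=\mu_{i-1}$ and $\nu_0=\mu_i$, where $u$ is the $i$th coordinate of a block and $v$ consists of the others.

**Lemma 5.6** *Assume (M). If $T_n$ is $P$-null, then $\mathbb ET_n\to0$.*

**Proof.** The image of $(1+g/\sqrt n)\lambda$ under $\Gamma$ is $(1+E(g\mid O)/\sqrt n)P$. So $T_n$, viewed as a function of the $W_t$, is $\lambda$-null.

Write $n=pN+j$ with $N$ odd and $0\le j<2p$. We may suppose that $j$ is fixed. Put
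$$\bar T_N(b_1,\dots,b_N,b)=\mathbb E\big[T_n(b_1,\dots,b_N,W_{pN+1},\dots,W_n)\mid B_{N+1}=b\big]. \tag{5.8}$$
By the Markov property, $\mathbb ET_n=\int\bar T_Nq_{k-1}$. For bounded $\chi$, absolute continuity gives a function $\tilde\chi\in L^1(\lambda^j)$, not depending on $N$, such that
$$T^\chi:=\int\bar T_N(\cdot,b)\chi(b)\mu(db)=\int T_n(\cdot,w)\tilde\chi(w)\lambda^j(dw).$$

As a symmetric function of $pN$ points, $T^\chi$ is $\lambda$-null. For bounded $\tilde\chi$ this follows from Lemma 5.3: if $\psi$ is canonical of order $r$, then $\psi\otimes\tilde\chi$ is a finite sum of canonical functions of orders at least $r$. The general case follows by approximating $\tilde\chi$ in $L^1$.

As a function of $N$ blocks, $T^\chi$ is $\lambda^p$-null, because a canonical function of $r$ blocks is a finite sum of canonical functions of at least $r$ points. Applying Lemma 5.5(ii) along (5.7) shows that it is $\mu$-null. Lemma 5.4 completes the proof. □

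We use the Feldman–Hájek theorem in the following form (Bogachev, 1998). A centered Gaussian law with covariance matrix $\Sigma$ is either singular or equivalent to $\gamma$. It is equivalent if and only if $\Sigma-I$ is Hilbert–Schmidt and $\Sigma$ has a bounded inverse.

**Proof of Theorems 2.1(i) and 2.3.** For bounded centered $g$, put $\Lambda_n=\prod_t(1+g(O_t)/\sqrt n)$. Then $\mathbb E_0\Lambda_n^2\le\exp\|g\|_2^2$. Hence $I(A_n)$ is null whenever $\mathbb P_0(A_n)\to0$, and Lemma 5.6 gives $\mathbb P(A_n)\to0$.

The chain $(B_i)$ has maximal correlation at most $\rho^t$ at lag $t$, so $(O_t)$ is geometrically $\alpha$-mixing. The central limit theorem for bounded stationary sequences with summable mixing coefficients (Ibragimov, 1962) gives $\xi_n\xrightarrow{d}\gamma^*$ under $\mathbb P$. Suppose that a compact set had $\gamma$-measure zero and positive $\gamma^*$-measure. The events that $\xi_n$ lies within $\epsilon_n$ of this set, with $\epsilon_n\to0$ slowly enough, would contradict the previous paragraph. So $\gamma^*\ll\gamma$, and the two laws are equivalent.

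Let $T_n$ and $f$ be as in Theorem 2.3(i), and put $\beta(\xi)=E(f(T,\xi)\mid\xi)$. Take uniformly bounded continuous functions $\beta_l$ that converge to $\beta$ almost everywhere for $\gamma$, and hence for $\gamma^*$. If $l_n\to\infty$ slowly enough, then $\mathbb E\beta_{l_n}(\xi_n)\to\int\beta\,d\gamma^*$, and under $\mathbb P_0$
$$\big(f(T_n,\xi_n)-\beta_{l_n}(\xi_n),\ \xi_n\big)\xrightarrow{d}\big(f(T,\xi)-\beta(\xi),\ \xi\big).$$
By Taylor expansion and $L^2$ approximation of $g$, the variables $\Lambda_n$ converge jointly with this pair to $\exp(\sum_i\langle g,g_i\rangle\xi^{(i)}-\|g\|_2^2/2)$, where the $\xi^{(i)}$ are the coordinates of $\xi$. This limit is a function of $\xi$, and the $\Lambda_n$ are bounded in $L^2$. Therefore
$$\mathbb E_0\big[(f(T_n,\xi_n)-\beta_{l_n}(\xi_n))\Lambda_n\big]\to0 .$$
The difference $f(T_n,\xi_n)-\beta_{l_n}(\xi_n)$ is thus null, and Lemma 5.6 proves Theorem 2.3(i).

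Suppose now that $\mathbb P(A_n)\to0$. Any subsequential limit $(T,\xi)$ of $(I(A_n),\xi_n)$ under $\mathbb P_0$ satisfies $E[T\,\frac{d\gamma^*}{d\gamma}(\xi)]=0$. The density is positive, so $T=0$ and $\mathbb P_0(A_n)\to0$. This completes Theorem 2.1(i).

For Theorem 2.3(ii), let $O'$ equal $O$ on $V_n$ and a dummy value elsewhere. Under $(1+g/\sqrt n)P$, its relative density is $1+E(g\mid O')/\sqrt n$, and $\|E(g\mid O')\|_2\to0$. The $\chi^2$ distance between the perturbed and unperturbed laws of $n$ independent copies of $O'$ therefore tends to zero. So $I(A_n)-\mathbb P_0(A_n)$ is null for any sequence of admissible events, and Lemma 5.6 applies. □

**Proof of Theorem 2.1(ii).** Fix $r_0>1$ with $r_0\rho<1$ and $r_0<2^{a/2-1}$. For $M\ge1$, let $\kappa_0$ be the canonical component of order two of $kI(k\le M)$. For $l\ge1$, let $\kappa_l$ be that of $kI(2^{l-1}M<k\le2^lM)$. Then $\sum_l\kappa_l=k-1$, and
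$$\|\kappa_l\|_\infty\le2^{l+2}M\quad(l\ge0),\qquad\|\kappa_l\|_2\le\|k\|_a^{a/2}(2^{l-1}M)^{1-a/2}\quad(l\ge1).$$
The series $\kappa(z)=\sum_lz^{l+1}\kappa_l$ converges in $L^2$ on a neighborhood of the disc $|z|\le r_0$. Choose $M$ so large that $\|\kappa(z)-z(k-1)\|_2\le(1-r_0\rho)/2$ on this disc. There we have $\kappa(z)\in\mathcal K$ and $D(\kappa(z))\le C$. On the disc $|z|\le r_1=1/(1000M)$ we have $\|\kappa(z)\|_\infty\le1/120$.

Let $n\ge p$, and define $\bar T_N$ by (5.8) with $T_n=I(A)$. The function $F(z)=\int\bar T_Nq_{\kappa(z)}$ is holomorphic. By Lemmas 5.1 and 5.2, it is bounded by $C$ on $|z|=r_0$ and by $2\|\bar T_N\|_2$ on $|z|=r_1$. With $\theta=\log r_0/\log(r_0/r_1)$, Hadamard's three circles theorem gives
$$\mathbb P(A)=F(1)\le C\|\bar T_N\|_2^\theta\le C\Big(\int\bar T_N\,d\mu^{N+1}\Big)^{\theta/2}.$$

The last integral is the probability of $A$ when the $N$ blocks and the group of $j<2p$ remaining points are independent. Apply Lemma 5.5(i) $p-1$ times along (5.7), to make the points within the blocks independent. Then detach the remaining points one at a time by the Cauchy–Schwarz inequality, each density having norm at most $\|k\|_2$. There are fewer than $3p$ steps, and each costs a constant and a square root. For $n<p$ only the last operation is needed. □

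**Proof of Theorem 2.2.** We may assume that $P$ is not a point mass. If $(P\otimes P)(S)=0$, the symmetric event that $(O_i,O_j)\in S$ for some $i\ne j$ has $\mathbb P_0$-probability zero. Hence $\mathbb P((O_1,O_2)\in S)=0$, and a density $k\in L^1$ exists.

We next show that
$$\inf_{0<P(B)\le1/2}\mathbb P(O_1\in B,\,O_2\notin B)/P(B)>0. \tag{5.9}$$
Otherwise take $B_l$ with ratio at most $l^{-2}$, and $n_l=\lceil l/P(B_l)\rceil$. Consider the event that all $n_l$ observations lie in $B_l$ or all lie outside it. Its probability is at most $2e^{-l}$ under $\mathbb P_0$ and at least $1-4/l$ under $\mathbb P$, a contradiction.

Let $K$ be the transition operator, restricted to centered functions. For a reversible chain, (5.9) implies a spectral gap at 1 (Lawler and Sokal, 1988). The average of our chain and its time reversal has the same ratios in (5.9), so $\langle u,(I-K)u\rangle\ge c\|u\|_2^2$ for some $c>0$. Thus $I-K$ is invertible and the chain is ergodic.

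For $g=(I-K)u$, the sum $\sum_tg(O_t)$ differs by $O_p(1)$ from the martingale $\sum_t(u(O_{t+1})-Ku(O_t))$. By the central limit theorem for stationary ergodic martingale differences (Billingsley, 1961), $\xi_n$ has a Gaussian limit, with covariance given by
$$\langle g,\Sigma g\rangle=\|u\|_2^2-\|Ku\|_2^2,\qquad\Sigma=(I-K)^{-1}+(I-K^*)^{-1}-I .$$
As in the proof of Theorem 2.3, this limit is absolutely continuous with respect to $\gamma$. So $\Sigma$ has a bounded inverse and $\Sigma-I$ is Hilbert–Schmidt. The first property gives $\|u\|_2^2-\|Ku\|_2^2\ge c'\|u\|_2^2$ for some $c'>0$, which is (M3).

Extend $K$ by zero on constants, so that its kernel is $k-1$. Let $K_+$ have kernel $(k-1)_+\le k$. We claim that $\|K_+\|_{op}<1$. For nonnegative unit vectors $u,v$ with means $\bar u,\bar v$,
$$\langle u,K_+v\rangle\le\bar u\bar v+\rho(1-\bar u\bar v).$$
If the left hand side tends to one along a sequence, then $u,v\to1$ in $L^2$. But then it tends to $\int(k-1)_+<1$, which proves the claim.

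The operator $K_+-K$ has the bounded kernel $(1-k)_+$ and is Hilbert–Schmidt. By the resolvent identity and the second property of $\Sigma$, so is
$$(I-K_+)^{-1}+(I-K_+^*)^{-1}-2I=\sum_{t\ge1}(K_+^t+K_+^{*t}).$$
Every term of this series preserves positivity. Its square integrable kernel therefore dominates $(k-1)_+$ in integral over every rectangle, and hence almost everywhere. This proves (M2). □

**Proof of Theorem 2.4.** The argument is in the spirit of the entropy bounds of Kontoyiannis et al. (2005). Let $U$ have the marginal law $\lambda$ and be independent of the process. Remove $W_i$, $1\le i\le n$, from $(W_t)_{t\le n}$ and put it at the end. With respect to the law of $((W_t)_{t<n},U)$, the resulting sequence has density
$$\omega_i=\varphi(U\mid W_{i-1},\dots)\prod_{t=i}^{n-1}\frac{\varphi(W_t\mid W_{t-1},\dots,W_i,U,W_{i-1},\dots)}{\varphi(W_t\mid W_{t-1},W_{t-2},\dots)} .$$
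Since $W_i$ has law $\lambda$, $E(\omega_i\mid U)=1$. The logarithm of the $t$th ratio is at most $v_{t-i}$ in absolute value. Hence $\omega_i$ is uniformly bounded, and lies within $C\sum_{l\ge b}v_l$ of a bounded function of $U,W_{i-b},\dots,W_{i+b}$. The covariance inequality for mixing sequences, applied given $U$, yields
$$|E(\omega_i-1)(\omega_{i'}-1)|\le C\Big(\alpha(b)+\sum_{l\ge b}v_l\Big)\quad\text{for }|i-i'|\ge3b .$$
It follows that $E(n^{-1}\sum_i\omega_i-1)^2\le C/n$.

Mutual information is at most the relative entropy, and hence the $\chi^2$ distance, with respect to any product law. So a point chosen uniformly from the sample has mutual information at most $C/n$ with the sequence that remains after its removal.

Let $W'_1,\dots,W'_n$ be the sample in uniformly random order. By exchangeability and data processing, each $W'_l$ has mutual information at most $C/n$ with $(W'_1,\dots,W'_{l-1})$. By the chain rule, the relative entropy of $(W'_1,\dots,W'_n)$ with respect to $\lambda^n$ is at most $C$. Thus $\mathbb P(A)\log(1/\mathbb P_0(A))\le C+\log2$ for every symmetric event $A$, and the theorem follows. □

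## References

Bai, Z. and T. Hsing (2005). The broken sample problem. *Probab. Theory Related Fields 131*, 528–552.

Beran, R. (1981). *Nonparametric regression with randomly censored survival data.* Technical report, Univ. California, Berkeley.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc. 12*, 788–792.

Bogachev, V. I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.

Dabrowska, D. M. (1989). Uniform consistency of the kernel conditional Kaplan–Meier estimate. *Ann. Statist. 17*, 1157–1167.

de Bernardini, D. F., C. Gallesco, and S. Popov (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stoch. Process. Appl. 128*, 3221–3252.

Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning – an empirical process approach. arXiv:2401.08978.

El Ghouch, A. and I. Van Keilegom (2006). *Nonparametric regression with dependent censored data.* Technical Report 0633, IAP Statistics Network.

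Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124, Amsterdam.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv preprint.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory 24*, 726–748.

Härdle, W. and J. S. Marron (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist. 13*, 1465–1481.

Härdle, W. and P. Vieu (1992). Kernel regression smoothing of time series. *J. Time Ser. Anal. 13*, 209–232.

Hart, J. D. (1996). Some automated methods of smoothing time-dependent data. *J. Nonpar. Statist. 6*, 115–142.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl. 7*, 349–382.

Jiao, S., Y. Wu, and J. Xu (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv preprint.

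Kontoyiannis, I., P. Harremoës, and O. Johnson (2005). Entropy and the law of small numbers. *IEEE Trans. Inform. Theory 51*, 466–472.

Lawler, G. F. and A. D. Sokal (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc. 309*, 557–580.

Luttinger, J. M. (1983). The asymptotic evaluation of a class of path integrals. II. *J. Math. Phys. 24*, 2070–2073.

Masry, E. and J. Fan (1997). Local polynomial estimation of regression functions for mixing processes. *Scand. J. Statist. 24*, 165–179.

Neumann, M. H. (1998). Str
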